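\documentclass[journal,twocolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RC}{R_{\mathrm{C}}}

\begin{document}
\title{A Short Proof of the Rate-Distortion-Perception Theorem for the Conditional-Distribution Perception Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the single-letter formula of Salehkalaibar, Chen, Khisti, and Yu for the rate-distortion-perception (RDP) function, when perception is measured conditionally on the encoder output and no randomness is shared. The original proof invokes a coding theorem that brings the posterior of the source close in total variation to a product distribution. We show that it is enough to bound the posterior by a constant multiple of that distribution. Such posteriors can be subtracted from the source distribution one at a time until little mass remains. The construction rests on the law of large numbers and one averaging step. It needs no random codebook, covering lemma, continuity estimate, or cardinality bound. It applies both to finite alphabet sources and to square-integrable sources under squared error and the squared quadratic Wasserstein distance.
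\end{abstract}

\section{Introduction}

The rate-distortion-perception (RDP) tradeoff of Blau and Michaeli~\cite{BM19} adds to lossy compression the requirement that the reconstruction be distributed nearly like the source. Theis and Wagner~\cite{TW21} proved a coding theorem under unlimited shared randomness, and the effect of limiting this resource is examined in~\cite{SLY15,Wagner22,Chen22}. A recent overview is~\cite{CK26}.

Mentzer et al.~\cite{Mentzer20} proposed comparing the two distributions \emph{conditionally} on the encoder output; see also~\cite{SPKY23}. For this criterion, with no shared randomness, Salehkalaibar, Chen, Khisti, and Yu determined the RDP function of every finite alphabet memoryless source~\cite[Theorem~1]{SCKY24}. To our knowledge, theirs is the only existing proof for general distortion and cost functions. It starts from a theorem of Atif, Sohail, and Pradhan~\cite[Theorem~3]{ASP23}, which is proved by random coding with a likelihood encoder~\cite{SCP16}. That theorem makes the posterior of the source close in total variation to the output distribution of a memoryless backward channel. Bad codewords are then set aside, and two continuity estimates transfer the constraints to the true posteriors. A further quantization argument handles continuous alphabets~\cite[Theorem~3]{SCKY24}.

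Our observation is that the posterior need not be close in total variation to this product distribution. An upper bound by a large constant multiple of it will do, because a constant factor preserves the $o(n)$ error in the law of large numbers. Posteriors obeying such a bound can be found greedily. This has the following consequences.
\begin{itemize}
\item We prove the finite alphabet theorem (Theorem~\ref{thm:finite}) without invoking any coding theorem. One code construction serves all distortion and perception levels, including zero, and meets both constraints for every codeword.
\item The same construction (Lemma~\ref{lem:split}) applies directly to square-integrable sources (Theorem~\ref{thm:cont}), including those whose reconstruction is confined to a subset of $\mathbb{R}^L$. No reduction to finite alphabets is needed.
\end{itemize}

The ingredients have precedents. Enlarging a code until no further step is possible is Feinstein's method~\cite{Feinstein54}, which Wolfowitz~\cite{Wolfowitz66} applied to the backward channel in rate-distortion theory. Repeated removal of mass from a distribution appears in rejection sampling~\cite{HJMR10} and in decompositions into concentrated measures~\cite{Austin18}. The passage from a mixture to an encoder is the splitting lemma of Aumann and Maschler~\cite{AM95}; see~\cite{LT19} for splittings under a rate constraint. Marton~\cite{Marton86} showed that conditioning a product measure on an event of non-negligible probability moves it little in transport distance. Schieler and Cuff~\cite{SC13} showed that posteriors of good source codes approach the backward channel in normalized relative entropy. What we add is the choice of a one-sided bound as the goal of the greedy construction, and the proof that it controls both distortion and perception.

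Section~\ref{sec:form} sets up the problem. Sections~\ref{sec:finite} and~\ref{sec:cont} treat finite and continuous alphabets, and Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

Notation: Logarithms are to base $2$, so that information and codeword length are both in bits. We write $[1:N]=\{1,\ldots,N\}$ and $a^+=\max\{a,0\}$. The indicator of a set $\mathcal{T}$ is $\mathbf{1}_{\mathcal{T}}$. For measures, $\mu\le\nu$ means that $\mu(A)\le\nu(A)$ for all measurable $A$.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model}

We use the model of~\cite{SCKY24}. The source block $X^n=(X(1),\ldots,X(n))$ has law $p_X^n$ on $\mathcal{X}^n$. An encoder $p_{M|X^n}$ selects a word $M$, of length $\ell(M)$, from a binary prefix code. A decoder $p_{\hat X^n|M}$ produces $\hat X^n\in\mathcal{X}^n$. The two share no randomness, so $X^n\leftrightarrow M\leftrightarrow\hat X^n$ is a Markov chain.

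The distortion $\Delta$ and the cost $c$ are functions $\mathcal{X}^2\to[0,\infty)$ that vanish exactly on the diagonal. Either $\mathcal{X}$ is finite, or it is a Borel subset of $\mathbb{R}^L$ and both functions are the squared error. Both are extended to blocks by summing over coordinates. For distributions $\mu,\nu$ on $\mathcal{X}^n$, put
\begin{align}
\bar\Delta(\mu,\nu)&=\int\Delta\,d(\mu\otimes\nu),\\
\phi(\mu,\nu)&=\inf_{\pi}\int c\,d\pi,
\end{align}
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. If $X^n$ and $\hat X^n$ have laws $\mu$ and $\nu$ given a codeword, these are the distortion and the perception loss of that codeword.

\subsection{Rate-Distortion-Perception Function}

\begin{definition}
The operational RDP function $\RC(D,P)$ is the infimum of $\frac1n\E[\ell(M)]$ over all blocklengths $n$, encoders, and decoders such that
\begin{align}
\E[\Delta(X^n,\hat X^n)]&\le nD,\label{eq:opD}\\
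\E[\phi(p_{X^n|M}(\cdot|M),p_{\hat X^n|M}(\cdot|M))]&\le nP.\label{eq:opP}
\end{align}
\end{definition}

Let $X\sim p_X$. Call a pair $(U,\hat X)$ \emph{feasible} for $(D,P)$ if $\hat X\in\mathcal{X}$, the chain $X\leftrightarrow U\leftrightarrow\hat X$ is Markov, and
\begin{align}
\E[\Delta(X,\hat X)]&\le D,\\
\E[\phi(p_{X|U}(\cdot|U),p_{\hat X|U}(\cdot|U))]&\le P.
\end{align}
The alphabet of $U$ is arbitrary. The informational RDP function is
\begin{equation}
R(D,P)=\inf\{I(X;U):(U,\hat X)\text{ is feasible}\}.
\end{equation}

To a feasible pair we attach a variable $Y$ such that, given $U$, the pair $(X,Y)$ is an optimal coupling of $p_{X|U}$ and $p_{\hat X|U}$ and is independent of $\hat X$.\footnote{The coupling can be chosen measurably in $U$. For finite $\mathcal{X}$, the transport problem is a linear program whose finitely many basic solutions are linear in the marginals; take the first feasible one of least cost. In $\mathbb{R}^L$, use the standard fact that, for a continuous nonnegative cost on Polish spaces, a measurable family of pairs of marginals admits a measurable family of optimal couplings~\cite[Corollary~5.22]{Villani09}.} Thus
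\begin{equation}
p_{Y|U}=p_{\hat X|U},\qquad \E[c(X,Y)]\le P.\label{eq:Y}
\end{equation}

Ordinary time sharing provides a little slack in the constraints.

\begin{proposition}\label{prop:slack}
If $R>R(D,P)$ and $R(D/2,P/2)<\infty$, then $R>R(\theta D,\theta P)$ for some $\theta\in(0,1)$.
\end{proposition}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:slack}.
\end{IEEEproof}

\section{Finite Alphabet Sources}\label{sec:finite}

The following is the main theorem of~\cite{SCKY24}.

\begin{theorem}\label{thm:finite}
If $\mathcal{X}$ is finite, then for all $D\ge0$ and $P\ge0$,
\begin{equation}
\RC(D,P)=R(D,P).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:finite}; its idea is as follows. Fix $R>I(X;U)$, and let $q$ be the part of $p_X^n$ not yet assigned to a codeword. While $q$ has mass above $2\epsilon$, averaging yields a sequence $u^n$ and a distribution $\mu$ with
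\begin{equation}
2^{-nR}\mu\le q,\qquad \mu\le\epsilon^{-1}p^n_{X|U}(\cdot|u^n).
\end{equation}
The first inequality lets us create a codeword with probability $2^{-nR}$ and posterior $\mu$, which can happen at most $2^{nR}$ times. The second controls the distortion and perception loss of that codeword. The leftover mass is sent uncompressed.
\end{IEEEproof}

\begin{remark}
Our code satisfies (\ref{eq:opD}) and (\ref{eq:opP}) conditionally on each codeword that it uses. The strengthened form of the theorem in~\cite[Remark~1]{SCKY24} therefore follows as well.
\end{remark}

\begin{remark}
For $P>0$, the decoder of~\cite{SCKY24} samples from $p^n_{\hat X|U}(\cdot|u^n)$ on good codewords, which calls for a continuity estimate for $\phi$. We instead reweight a whole coupling and let the decoder sample from its second marginal. The reweighted coupling itself then bounds the perception loss, even when $P=0$.
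\end{remark}

\section{Continuous Alphabet Sources}\label{sec:cont}

Now let $\Delta(x,\hat x)=c(x,\hat x)=\|x-\hat x\|^2$, so that $\phi=W_2^2$. As in~\cite{SCKY24}, let $R'(D,P)$ be the infimum of $I(X;U')$ over Markov chains $X\leftrightarrow U'\leftrightarrow\hat X'$ in $\mathbb{R}^L$ for which $V=X-U'$ and $\hat V=\hat X'-U'$ satisfy
\begin{align}
&\E[V|U']=\E[\hat V|U']=0,\label{eq:n1}\\
&\E[\|V\|^2]+\E[\|\hat V\|^2]\le D,\label{eq:n2}\\
&\E[W_2^2(p_{V|U'}(\cdot|U'),p_{\hat V|U'}(\cdot|U'))]\le P.\label{eq:n3}
\end{align}
The next statement combines Theorem~3 and Remark~4 of~\cite{SCKY24}.

\begin{theorem}\label{thm:cont}
Let $\mathcal{X}\subseteq\mathbb{R}^L$ be a Borel set and let $\E[\|X\|^2]<\infty$. For all $D>0$ and $P\ge0$,
\begin{equation}
\RC(D,P)=R(D,P).\label{eq:cont}
\end{equation}
If $\mathcal{X}=\mathbb{R}^L$, then also
\begin{equation}
R(D,P)=R'(D,P).\label{eq:noise}
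\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:cont}. The only change to the code is that the leftover mass receives a single codeword, on which the decoder samples from the posterior.
\end{IEEEproof}

\begin{remark}
Our proof of (\ref{eq:noise}) uses the interpolation idea of~\cite{FMM21,YWL22}, and we claim no novelty for it. For squared error on all of $\mathbb{R}^L$, interpolation also reduces the tradeoff to Shannon's distortion-rate function; see~\cite[Section~II-A]{QCYX25} and~\cite[Eqs.~(24), (38)]{CK26}. That reduction depends on Euclidean geometry and does not give Theorem~\ref{thm:finite}.
\end{remark}

\section{Conclusion}\label{sec:concl}

Both coding theorems of~\cite{SCKY24} follow from one greedy decomposition of the source distribution. The decomposition is easy to obtain because each posterior only has to be dominated by a multiple of a product distribution. Like the original proof, the argument establishes existence and does not provide an efficient encoder. It also does not address the tradeoff with shared randomness.

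\appendices

\section{Proof of Proposition~\ref{prop:slack}}\label{app:slack}

Take $(U_0,\hat X_0)$ feasible for $(D,P)$ with $I(X;U_0)<R$, and $(U_1,\hat X_1)$ feasible for $(D/2,P/2)$ with $I(X;U_1)<\infty$. Let $J$ be an independent Bernoulli variable of mean $\lambda$, and set $U=(J,U_J)$ and $\hat X=\hat X_J$. The mutual information, distortion, and perception loss of this pair are the averages of those of the two given pairs, with weights $1-\lambda$ and $\lambda$. So $(U,\hat X)$ is feasible for $(\theta D,\theta P)$ with $\theta=1-\lambda/2$, and $I(X;U)<R$ for small $\lambda>0$.

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\underline{\textit{Achievability}}: The code comes from the following lemma, which holds for both kinds of alphabet.

\begin{lemma}\label{lem:split}
Let $D,P\ge0$, $R>R(D,P)$, and $\epsilon>0$. For all large $n$, there are $N\le2^{nR}$ pairs of distributions $(\mu_m,\nu_m)$ on $\mathcal{X}^n$ and a measure $q\ge0$ of mass at most $2\epsilon$ such that
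\begin{equation}
p_X^n=2^{-nR}\sum_{m=1}^N\mu_m+q\label{eq:split}
\end{equation}
and, for every $m\in[1:N]$,
\begin{equation*}
\bar\Delta(\mu_m,\nu_m)\le(1+\epsilon)nD,\quad
\phi(\mu_m,\nu_m)\le(1+\epsilon)nP.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Choose a feasible $(U,\hat X)$ with $I(X;U)<R$, attach $Y$ as in (\ref{eq:Y}), and take $n$ independent copies of $(X,U,\hat X,Y)$. Write $\E_{u^n}$ for expectation given $U^n=u^n$, and let\footnote{For continuous $\mathcal{X}$, each ratio is the density of $p_{XU}$ with respect to $p_X\otimes p_U$, which exists because $I(X;U)<\infty$. After a null set of values of $U$ is discarded, $r(\cdot,u^n)$ is the density of $p^n_{X|U}(\cdot|u^n)$ with respect to $p_X^n$ for every $u^n$.}
\begin{equation*}
r(x^n,u^n)=\prod_{t=1}^n\frac{p_{X|U}(x(t)|u(t))}{p_X(x(t))}.
\end{equation*}

\emph{Step 1: A likely set.} Let $\mathcal{T}$ consist of the pairs $(x^n,u^n)$ with
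\begin{align}
r(x^n,u^n)&\le\epsilon\,2^{nR},\label{eq:T1}\\
\E_{u^n}[(\Delta(X^n,\hat X^n)-nD)^+]&\le\epsilon^3nD,\label{eq:T2}\\
\E_{u^n}[(c(X^n,Y^n)-nP)^+]&\le\epsilon^2nP.\label{eq:T3}
\end{align}
By the law of large numbers, averages of integrable i.i.d.\ variables converge to their mean in $L^1$. Hence $\frac1n\log r(X^n,U^n)\to I(X;U)<R$ in probability, and the left sides of (\ref{eq:T2}) and (\ref{eq:T3}), evaluated at $U^n$, have mean $o(n)$. If $D$ or $P$ is zero, the corresponding left side vanishes almost surely; otherwise apply Markov's inequality to it. It follows that, for all large $n$,
\begin{equation*}
\mathbb{P}\{(X^n,U^n)\notin\mathcal{T}\}\le\epsilon.
\end{equation*}
Fix such an $n$.

\emph{Step 2: One codeword.} Let $q$ be any measure with $0\le q\le p_X^n$ and mass above $2\epsilon$, and put $s=dq/dp_X^n\in[0,1]$. Then $\E[s(X^n)\mathbf{1}_{\mathcal{T}}(X^n,U^n)]>2\epsilon-\epsilon$, so some $u^n$ has
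\begin{equation*}
a:=\E_{u^n}[s(X^n)\mathbf{1}_{\mathcal{T}}(X^n,u^n)]\ge\epsilon.
\end{equation*}
Since $a>0$, this $u^n$ satisfies (\ref{eq:T2}) and (\ref{eq:T3}). Multiply the law of $(X^n,Y^n)$ given $U^n=u^n$ by the weight
\begin{equation*}
w(x^n)=\frac{s(x^n)\mathbf{1}_{\mathcal{T}}(x^n,u^n)}{a}\le\frac1\epsilon.
\end{equation*}
The result is a probability distribution $\pi$. Call its marginals $\mu$ and $\nu$. By (\ref{eq:T1}), $d\mu/dp_X^n=w\,r(\cdot,u^n)\le2^{nR}s$, that is,
\begin{equation}
2^{-nR}\mu\le q.\label{eq:fit}
\end{equation}
Since $\pi$ couples $\mu$ and $\nu$ and $w\le1/\epsilon$, (\ref{eq:T3}) gives
\begin{align*}
\phi(\mu,\nu)&\le nP+\epsilon^{-1}\E_{u^n}[(c(X^n,Y^n)-nP)^+]\\
&\le(1+\epsilon)nP.
\end{align*}
The bound on $w$ and the identity $p_{Y|U}=p_{\hat X|U}$ also give
\begin{equation*}
\mu\le\epsilon^{-1}p^n_{X|U}(\cdot|u^n),\qquad
\nu\le\epsilon^{-1}p^n_{\hat X|U}(\cdot|u^n).
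\end{equation*}
As $X^n$ and $\hat X^n$ are independent given $U^n=u^n$, the product $\mu\otimes\nu$ is at most $\epsilon^{-2}$ times their conditional joint law. So (\ref{eq:T2}) gives
\begin{align*}
\bar\Delta(\mu,\nu)&\le nD+\epsilon^{-2}\E_{u^n}[(\Delta(X^n,\hat X^n)-nD)^+]\\
&\le(1+\epsilon)nD.
\end{align*}

\emph{Step 3: Repetition.} Start with $q=p_X^n$. While $q$ has mass above $2\epsilon$, record the pair $(\mu,\nu)$ from Step~2 and replace $q$ by $q-2^{-nR}\mu$, which is nonnegative by (\ref{eq:fit}). Each round removes mass $2^{-nR}$, so there are at most $2^{nR}$ rounds.
\end{IEEEproof}

Let $\mathcal{X}$ be finite and $R>R(D,P)$. The choice $U=\hat X=X$ shows that $R(D/2,P/2)\le H(X)<\infty$. Take $\theta$ from Proposition~\ref{prop:slack}, and apply Lemma~\ref{lem:split} at $(\theta D,\theta P)$ with any $\epsilon>0$ such that $(1+\epsilon)\theta\le1$.

On observing $x^n$, the encoder sends the index $m\in[1:N]$ with probability $2^{-nR}\mu_m(x^n)/p_X^n(x^n)$. With the remaining probability, which is $q(x^n)/p_X^n(x^n)$ by (\ref{eq:split}), it sends $x^n$ itself. The decoder samples from $\nu_m$ in the first case and outputs $x^n$ in the second.

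By Bayes' rule, the posterior of $X^n$ given the index $m$ is exactly $\mu_m$. So each index has distortion at most $nD$ and perception loss at most $nP$. For an uncompressed block both losses are zero. Thus (\ref{eq:opD}) and (\ref{eq:opP}) hold. A flag bit followed by a fixed-length description of $m$ or of $x^n$ is a prefix code with
\begin{equation*}
\E[\ell(M)]\le1+\lceil nR\rceil+2\epsilon\lceil n\log|\mathcal{X}|\rceil.
\end{equation*}
Letting $n\to\infty$, then $\epsilon\downarrow0$, and finally $R\downarrow R(D,P)$ gives $\RC(D,P)\le R(D,P)$.

\underline{\textit{Converse}}: This is the standard argument, as in~\cite{SCKY24}, and it holds for both kinds of alphabet. Take a code satisfying (\ref{eq:opD}) and (\ref{eq:opP}). Let $T$ be uniform on $[1:n]$ and independent of everything else, and put $U=(M,T)$. Then $X(T)\sim p_X$, the chain $X(T)\leftrightarrow U\leftrightarrow\hat X(T)$ is Markov, and $\E[\Delta(X(T),\hat X(T))]\le D$. A coupling of two blocks also couples their $t$-th coordinates, so for every value of $M$,
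\begin{equation*}
\sum_{t=1}^n\phi(p_{X(t)|M},p_{\hat X(t)|M})\le\phi(p_{X^n|M},p_{\hat X^n|M}).
\end{equation*}
Taking expectations shows that $(U,\hat X(T))$ is feasible for $(D,P)$. Since the code is prefix-free and the source is i.i.d.,
\begin{align*}
\E[\ell(M)]&\ge H(M)\ge I(X^n;M)\ge\sum_{t=1}^nI(X(t);M)\\
&=nI(X(T);U)\ge nR(D,P).
\end{align*}

\section{Proof of Theorem~\ref{thm:cont}}\label{app:cont}

\subsection{Proof of (\ref{eq:cont})}

The converse was proved in Appendix~\ref{app:finite}. For achievability, first note that $R(D/2,P/2)<\infty$. Indeed, simple functions are dense in $L^2$, so some finitely valued function $U$ of $X$ has $\E[\|X-U\|^2]\le D/8$. Drawing $\hat X$ from $p_{X|U}$ gives zero perception loss and distortion at most $4\E[\|X-U\|^2]\le D/2$.

Let $R>R(D,P)$, take $\theta$ from Proposition~\ref{prop:slack}, and apply Lemma~\ref{lem:split} at $(\theta D,\theta P)$. The encoder sends $m\in[1:N]$ with probability $2^{-nR}(d\mu_m/dp_X^n)(x^n)$ and sends $0$ otherwise. This takes at most $nR+2$ bits. The decoder samples from $\nu_m$ if $m\ge1$, and from the posterior $p_{X^n|M}(\cdot|0)$ if $m=0$.

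The index $0$ has probability at most $2\epsilon$. Given this index, $X^n$ and $\hat X^n$ have the same law, so its perception loss is zero. Its contribution to the distortion is
\begin{align*}
\E[\|X^n-\hat X^n\|^2\mathbf{1}_{\{M=0\}}]
&\le4\sum_{t=1}^n\E[\|X(t)\|^2\mathbf{1}_{\{M=0\}}]\\
&\le n\eta(\epsilon),
\end{align*}
where we used $z\le\epsilon^{-1/2}+(z-\epsilon^{-1/2})^+$ and set
\begin{equation*}
\eta(\epsilon)=8\sqrt{\epsilon}+4\E[(\|X\|^2-\epsilon^{-1/2})^+].
\end{equation*}
Per letter, the code therefore has distortion at most $(1+\epsilon)\theta D+\eta(\epsilon)$ and perception loss at most $(1+\epsilon)\theta P$. Dominated convergence gives $\eta(\epsilon)\to0$ as $\epsilon\downarrow0$. Since $\theta<1$ and $D>0$, both constraints hold for small $\epsilon$. Letting $n\to\infty$ gives $\RC(D,P)\le R$, which proves (\ref{eq:cont}).

\subsection{Proof of (\ref{eq:noise})}

In the definition of $R'(D,P)$, the variables $V$ and $\hat V$ are independent and centered given $U'$. So the left side of (\ref{eq:n2}) equals $\E[\|X-\hat X'\|^2]$. A common translation does not change $W_2$, so the left side of (\ref{eq:n3}) is the perception loss of $(U',\hat X')$. This pair is thus feasible, and $R(D,P)\le R'(D,P)$.

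Conversely, let $(U,\hat X)$ be feasible, with $Y$ as in (\ref{eq:Y}). Put $U'=\E[X|U]$, $V=X-U'$, and
\begin{equation*}
\alpha^2=\E[\|V\|^2],\quad\beta^2=\E[\|\hat X-U'\|^2]=\E[\|Y-U'\|^2],
\end{equation*}
with $\alpha,\beta\ge0$. The Markov property gives $\E[V|U,\hat X]=0$, whence $\alpha^2+\beta^2=\E[\|X-\hat X\|^2]\le D$. The triangle inequality in $L^2$ gives $(\alpha-\beta)^2\le\E[\|X-Y\|^2]\le P$.

Let $\kappa=\beta/\alpha$, or $\kappa=0$ if $\alpha=0$. Given $U'$, let $\hat V$ be an independent copy of $\kappa V$, and set $\hat X'=U'+\hat V$. Then $X\leftrightarrow U'\leftrightarrow\hat X'$ is Markov, and (\ref{eq:n1}) and (\ref{eq:n2}) hold. The coupling $(V,\kappa V)$ bounds the left side of (\ref{eq:n3}) by $(1-\kappa)^2\alpha^2\le P$. Finally, $I(X;U')\le I(X;U)$ by data processing. Hence $R'(D,P)\le R(D,P)$.

\end{document}
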